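# Rate-optimal estimation of the log odds ratio for sparse data with arbitrary table sizes and margins

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional likelihood; Minimax rate; Odds ratio; Sparse data

**Abstract.** Existing theory for kernel estimators of a log odds-ratio function requires bounded table sizes, a smooth design density and smooth, fixed cell probabilities. We study independent multinomial 2×2 tables with arbitrary sizes and margins, and show that one explicit information number per table governs the problem. For the local conditional likelihood estimator we prove a finite sample normal approximation, provided that the weighted approximation error is bounded and the kernel weights are not too uneven. For a log odds ratio of known pointwise Hölder smoothness and any bounded design, we construct an estimator that attains the local minimax rate whenever this rate is small. The constants do not depend on the design, the table sizes, the cell probabilities or the magnitude of the odds ratio. A necessary and sufficient condition for locally uniform consistency follows.

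## 1. Introduction

The association between an exposure and a disease is commonly summarized by the odds ratio of a 2×2 table, and a stratified study yields one table for each value of a covariate. Breslow (1976) modelled the log odds ratio parametrically. Chen et al. (2011) treated it as an unknown smooth function and proved asymptotic normality of two kernel estimators, a table-wise one (TWEE) and a cross-table-wise one (CTWEE). Their theorems need bounded table sizes, a twice differentiable design density, and fixed, twice differentiable cell probabilities. They give no error bound and no optimality statement.

We observe independent tables (Table 1) at points $T_1,\dots,T_n\in\mathbb R^d$. Table $i$ is multinomial with size $N_i\ge1$ and positive cell probabilities $p_i=(p_{11i},p_{12i},p_{21i},p_{22i})$, and
$$\log\{p_{11i}p_{22i}/(p_{12i}p_{21i})\}=g(T_i).$$
The target is $g(t)$. Nothing else links the $p_i$. The margins may thus change arbitrarily between tables, cells may be almost surely empty in the limit, and a few tables may hold most of the subjects.

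**Table 1.** The table observed at $T_i$.

| | Diseased | Healthy |
|---|---|---|
| Exposed | $n_{11i}$ | $n_{12i}$ |
| Unexposed | $n_{21i}$ | $n_{22i}$ |

For tables of size one, Geenens and Simar (2010) and Hui and Geenens (2012) studied kernel estimators under smooth cell probabilities. Ge and Díaz (2026) proposed orthogonal learners, whose error depends on how well the nuisance functions are estimated. For a common odds ratio, Breslow (1981) and Robins et al. (1986) considered many small or a few large tables, and Lindsay (1983) studied the efficiency of conditioning on the margins. For a single table, Kou and Ying (1996) developed the conditional asymptotics, and Schervish et al. (2025) and He and Yan (2027) quantified the information lost by conditioning. We know of no result for the log odds-ratio function that is uniform over designs, sizes and cell probabilities. We prove such results, including a matching lower bound for the rate.

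Section 2 defines two estimators and states their properties. Section 3 works out examples, and Section 4 discusses limitations. The assumptions and proofs are collected in the Appendix.

## 2. New estimation approaches

### 2.1. Conditional likelihood based approach

Given its margins, $n_{11i}$ follows an exponential family with parameter $g(T_i)$ and cumulant function
$$A_i(\theta)=\log\sum e^{\theta l_{11}}/(l_{11}!\,l_{12}!\,l_{21}!\,l_{22}!),$$
where the sum is over tables $(l_{jk})$ with those margins. Let $V_i=A_i''\{g(T_i)\}$, and let $I_i=I(N_i,p_i)=EV_i$ be the conditional information. Put $\delta(p)=\sum_{jk}1/p_{jk}$, $J(1,p)=0$ and
$$J(N,p)=\frac{N(N-1)}{(N-2)\delta(p)+(p_{11}p_{22})^{-1}+(p_{12}p_{21})^{-1}},\qquad N\ge2. \tag{1}$$
This is the information of the Mantel–Haenszel estimating function in one table. Write $J_i=J(N_i,p_i)$. Lemma 1 shows that, for all sizes and cell probabilities,
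$$J_i\le I_i\le 3J_i,\qquad \operatorname{Var}(V_i)\le42J_i .$$
These inequalities take the place of regularity conditions on the tables.

Let $x(u)\in\mathbb R^q$ list the monomials in $u$ up to a given degree, starting with 1. Put $x_i=x(T_i-t)$ and $e_1=(1,0,\dots,0)^\top$. For weights $k_i\in[0,1]$, typically proportional to $K\{(T_i-t)/h\}$, define
$$\ell_k(\eta)=\sum_ik_i\{n_{11i}x_i^\top\eta-A_i(x_i^\top\eta)\}. \tag{2}$$
This is local likelihood (Tibshirani and Hastie, 1987; Fan et al., 1995) applied to the conditional law. Let $\hat\eta$ maximize (2), and put $\hat g_{\rm CL}(t)=\hat\eta_1$.

Fix any $\eta$ with $\eta_1=g(t)$, for example the Taylor coefficients of $g$, and let $r_i=g(T_i)-x_i^\top\eta$. Define
$$M=\sum_ik_iI_ix_ix_i^\top,\qquad a_i=k_ie_1^\top M^{-1}x_i,\qquad b=\sum_ia_iI_ir_i,\qquad s^2=\sum_ia_i^2I_i,$$
$$\Delta=\max_{i:k_i>0}\{(x_i^\top M^{-1}x_i)^{1/2}+|r_i|\}.$$
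Let $\hat s$ be $s$ with $A_i''(x_i^\top\hat\eta)$ in place of $I_i$ throughout. If (2) has no unique maximizer, put $\hat g_{\rm CL}(t)=0$ and $\hat s=1$.

**Theorem 2.1.** *Suppose that the tables are independent multinomials (Assumption 1), that the weights are nonrandom and that $M$ is invertible. If $\sum_ik_iI_ir_i^2\le\Gamma$ and $e_1^\top M^{-1}e_1\le\Gamma s^2$, then*
$$\sup_z\left|P\left\{\frac{\hat g_{\rm CL}(t)-g(t)-b}{\hat s}\le z\right\}-\Phi(z)\right|\le C\Delta\log(2+1/\Delta),$$
*where $C$ depends only on $q$ and $\Gamma$. The same bound holds with $s$ in place of $\hat s$.*

**Remark 1.** The first condition plays the part of $nh^5=O(1)$. The second holds with $\Gamma=1$ for the uniform kernel. For a local constant fit with that kernel, $\Delta=(\sum I_i)^{-1/2}+\max|g(T_i)-g(t)|$, with sum and maximum over the window. No individual table has to be small, large or negligible.

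We now specialize to the setting of Chen et al. (2011). Take $d=1$, a local linear fit and kernel weights. Put $c_2=\int u^2K$, $\gamma_0=\int K^2$, $N_+=\sum_iN_i$ and $I_+=\sum_iI\{N_i,p(t)\}$.

**Corollary 2.1.** *Suppose that Assumptions 1 and 3 hold. In particular, the sizes are bounded, the design density $f$ and the cell probabilities $p(\cdot)$ are continuous at $t$, $g''(t)$ exists, $nh\to\infty$ and $nh^5=O(1)$.*

*(a) If the proportion of tables with $N_i\ge2$ stays away from zero, then*
$$\sqrt{I_+h}\,\{\hat g_{\rm CL}(t)-g(t)-h^2c_2g''(t)/2\}\xrightarrow{L}N\{0,\gamma_0/f(t)\}.$$

*(b) Suppose instead that $p(\cdot)$ is Lipschitz near $t$ and $nh^3\to\infty$. Partition the line into intervals of length $n^{-2/3}$, and replace the tables in each interval by their sum, placed at its midpoint. The estimator computed from these tables satisfies*
$$\sqrt{N_+h}\,\{\hat g_{\rm CL}(t)-g(t)-h^2c_2g''(t)/2\}\xrightarrow{L}N[0,\gamma_0\delta\{p(t)\}/f(t)].$$

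**Remark 2.** The variance constant of the TWEE can be written as
$$\sigma(t)=\lim N_+(N_+-n)^{-2}\sum_i(N_i-1)^2/J\{N_i,p(t)\}.$$
By the Cauchy–Schwarz inequality and $J\le I$, the variance in (a) is never larger than that of the TWEE. The variance in (b) equals that of the CTWEE. For continuous, compactly supported kernels, both variances of Chen et al. (2011) are therefore matched or improved under weaker conditions. The bias no longer involves $f$ or the margins.

### 2.2. Information-weighted method

A fixed kernel need not be appropriate when the information is spread unevenly, so we now let the data choose the weights. Suppose that $|T_i-t|\le1$ for all $i$; any bounded design can be rescaled in this way. Fix $\beta>0$, let $x(u)$ list the monomials of degree less than $\beta$, and put $\varepsilon_i=|T_i-t|^\beta$.

Following Sacks and Ylvisaker (1978), let $\mathcal G(L)$ contain the functions $g$ for which some $\eta$ satisfies
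$$|\eta-\eta_1e_1|\le L,\qquad |g(y)-x(y-t)^\top\eta|\le L|y-t|^\beta\quad(|y-t|\le1).$$
Then $\eta_1=g(t)$ and $|g(T_i)-g(t)|\le\Lambda:=L(1+\sqrt q)$. The value $g(t)$ is unrestricted.

For $v\in[0,\infty)^n$, with $\mathrm{Id}$ the identity matrix, define
$$\rho_*(v)^2=\min\Big\{e_1^\top\Big(\mathrm{Id}+\sum_ik_iv_ix_ix_i^\top\Big)^{-1}e_1:\ k\in[0,1]^n,\ \sum_ik_iv_i\varepsilon_i^2\le1\Big\}. \tag{3}$$
The estimator $\hat g_{\rm IW}(t)$ is computed in three steps.

1. Solve $\sum_i\{n_{11i}-A_i'(\theta)\}=0$ and round the root to the nearest integer $\tilde\theta$. Put $\tilde\theta=0$ if there is no unique root.
2. Take a minimizer $k$ in (3) with $v_i=A_i''(\tilde\theta)$, chosen by a fixed rule that depends only on $v$ and the design.
3. Maximize $\ell_k(\eta)$ over $|\eta-\tilde\theta e_1|\le\Lambda+L+2$, and return the first coordinate of a maximizer.

Call $P=(g,p_1,\dots,p_n)$ a configuration. We measure its difficulty by a modulus of continuity in the sense of Donoho and Liu (1991):
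$$\rho(P)=\max\Big\{\xi_1:\ |\xi|\le1,\ \sum_iJ_i\,(|x_i^\top\xi|-\varepsilon_i)_+^2\le1\Big\}. \tag{4}$$

The neighbourhood $\mathcal N(P)$ consists of the configurations $\bar P$ with the same design and sizes such that:

- $\bar g\in\mathcal G(L)$;
- each $\bar p_i$ is entrywise within a factor 8 of $p_i$, possibly after interchanging the two cells of one diagonal.

Such an interchange alters neither the odds ratio, nor $\delta$, nor $J$. Hence $J_i$ varies by at most a factor 64 on $\mathcal N(P)$. Dividing $\xi$ by 8 in (4) shows that $\rho$ varies by at most a factor 8.

**Theorem 2.2.** *Suppose that the tables are independent multinomials and $|T_i-t|\le1$ (Assumptions 1 and 2). The design, the sizes and the margins are otherwise arbitrary.*

*(a) If $g\in\mathcal G(L)$, then for all $y>0$,*
$$P\{|\hat g_{\rm IW}(t)-g(t)|>y\rho(P)\}\le C\{y^{-1}+\rho(P)^2\},$$
*where $C$ depends only on $\beta$, $d$ and $L$.*

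*(b) If $g\in\mathcal G(L/2)$ and $c=\min\{1/(20\sqrt q),L/2\}$, then every estimator $\check g$ satisfies*
$$\sup_{\bar P\in\mathcal N(P)}\bar P\{|\check g-\bar g(t)|\ge c\rho(P)\}\ge1/4 .$$

Thus, once $\rho(P)$ is below a constant, it is the minimax rate on $\mathcal N(P)$. A single estimator attains it on all these neighbourhoods.

**Remark 3.** If $N_i\ge2$ and $e^{|g(T_i)|}\le\Gamma N_i$ for all $i$, then (b) holds without interchanges, with $c$ depending also on $\Gamma$.

The modulus is easy to bound. For $0<h\le1$ put $\mathcal J(h)=\sum_{|T_i-t|\le h}J_i$. Let $\lambda_h\ge0$ be such that $\sum_{|T_i-t|\le h}J_i(x_i^\top\xi)^2\ge\lambda_h^2\mathcal J(h)\xi_1^2$ for all $\xi$; for $\beta\le1$ one may take $\lambda_h=1$. Then
$$\min\{h^\beta,\mathcal J(h)^{-1/2}\}\le\rho(P)\le\min\Big\{\frac{h^\beta+\mathcal J(h)^{-1/2}}{\lambda_h},\ h^\beta+\sqrt q\,h+\mathcal J(h)^{-1/2}\Big\}. \tag{5}$$
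For the lower bound, take $\xi$ proportional to $e_1$ in (4). The first upper bound follows from the triangle inequality in $\ell^2$, and the second from $|x_i^\top\xi-\xi_1|\le\sqrt q\,h$ on the window.

By (5), $\rho\to0$ exactly when $\mathcal J(h)\to\infty$ for every fixed $h$. Theorem 2.2 therefore gives the following.

**Corollary 2.2.** *Let $P_n$ satisfy Assumptions 1 and 2 with $g_n\in\mathcal G(L/2)$. An estimator that is uniformly consistent on $\mathcal N(P_n)$ exists if and only if $\sum_{|T_i-t|\le h}J_i\to\infty$ for every $h>0$. In that case $\hat g_{\rm IW}(t)$ is such an estimator.*

## 3. Example study

The comparisons in this section are analytical. First let $d=1$, let the $T_i$ be equally spaced on $[t-1,t+1]$, and let all $J_i$ be of a common order $J$. Put $h=(nJ)^{-1/(2\beta+1)}$. If $h\to0$ and $nh\to\infty$, then (5) gives
$$\rho\asymp(nJ)^{-\beta/(2\beta+1)}.$$
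Table 2 compares $J$ with $N/\delta$, the information that appears in the limit theorem for the CTWEE.

**Table 2.** Orders of magnitude of the information in a table of size $N\ge2$.

| Cell probabilities | $N/\delta$ | $J$ |
|---|---|---|
| Bounded away from zero | $N$ | $N$ |
| Margins $\kappa_1,\kappa_2\le1/2$, bounded log odds ratio | $N\kappa_1\kappa_2$ | $N\kappa_1\kappa_2$ |
| $p_{12}=p_{21}=\kappa\le1/4$, $p_{11}=p_{22}$ | $N\kappa$ | $N\kappa\min(1,N\kappa)$ |

In the first two rows, arbitrary margins cost at most a constant factor. In the last row, with $N\kappa\to0$, they change the rate. Theorem 2.2(b) shows that no estimator then attains the rate suggested by $N/\delta$, although $\delta$ has the same order throughout $\mathcal N(P)$.

Next we show that both earlier estimators can fail outside their assumptions when consistent estimation is possible. Take two tables of size $N=\kappa^{-2}$ at $t$, with $\kappa\to0$ and common odds ratio $\psi=(1/2-\kappa)^2/\kappa^2$. The first has $p_{12}=p_{21}=\kappa$ and $p_{11}=p_{22}$. The second has $p_{11}=p_{12}=p_{22}=\psi p_{21}$.

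In the second table, $n_{21}$ converges in law to a Poisson variable $Z$ with mean $4/3$. The other seven counts are asymptotic to their means. The error of the TWEE therefore converges in law to $\log\{13/(9+3Z)\}$. The pooled odds ratio is of order $1/\kappa$, so the error of the CTWEE tends to $-\infty$. However, $J_1\asymp1/\kappa$, and $\hat g_{\rm IW}(t)$ has error $O_P(\kappa^{1/2})$.

## 4. Discussion

We have replaced the usual conditions on the design, the table sizes and the margins by conditions on the information (1). This yields a finite sample normal approximation, the local minimax rate, and a criterion for consistency.

Some limitations remain. Theorem 2.2 determines the rate but not the exact constant, and its estimator uses $\beta$ and $L$. The lower bound is for the pointwise class $\mathcal G(L)$; on irregular designs a global Hölder condition may permit faster rates. Tables of size one contribute only when the margins are smooth, as in Corollary 2.1(b). We have not run simulations.

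## Appendix

**Assumptions:**

1. The $T_i$ and $N_i$ are fixed or conditioned upon. The tables are independent, and table $i$ is multinomial$(N_i,p_i)$ with positive cell probabilities and log odds ratio $g(T_i)$.
2. $|T_i-t|\le1$ for all $i$.
3. (For Corollary 2.1 only.) The $T_i\in\mathbb R$ are i.i.d. with a density $f$ that is continuous and positive at $t$. The $N_i$ are nonrandom and bounded. We have $p_i=p(T_i)$ for a fixed positive function $p$ that is continuous at $t$, and $g$ is twice differentiable at $t$. The kernel $K$ is a continuous symmetric density with compact support, $nh\to\infty$ and $nh^5=O(1)$.

We use one classical fact (Vatutin and Mikhailov, 1982; Kou and Ying, 1996): the generating polynomial of a hypergeometric law has only real zeros. Consequently, given the margins, $\min(n_{11},n_{22})$ is distributed as a sum of independent Bernoulli variables with logits $\theta+c_j$, where the $c_j$ depend only on the margins. The variable $\min(n_{12},n_{21})$ counts the failures, and $n_{11}-\min(n_{11},n_{22})$ is a function of the margins.

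Hence $|A'''|\le A''$, the self-concordance property used by Bach (2010). It gives
$$e^{-|u|}A''(\theta)\le A''(\theta+u)\le e^{|u|}A''(\theta),\qquad |A'(\theta+u)-A'(\theta)-uA''(\theta)|\le u^2A''(\theta), \tag{6}$$
the last inequality for $|u|\le1$.

For a diagonal with probabilities $p_-\le p_+$, consider $\min\{Np_-,N(N-1)p_-p_+\}$. Let $\tau$ be the smaller of the values for the two diagonals.

**Lemma 1.** *For every table with log odds ratio $\theta$,*
$$J\le I\le\min(3J,N/\delta),\qquad \tau\le6J,\qquad J\ge\frac N\delta\cdot\frac{N-1}{N-1+e^{|\theta|}},\qquad\operatorname{Var}(V)\le42J.$$

The lower bound on $I$ that results from the third inequality is in Proposition 3 of He and Yan (2027), who also use the Cauchy–Schwarz inequality with the Mantel–Haenszel function.

**Proof.** For $N=1$ we have $V=J=\tau=0$, so let $N\ge2$. Write $E_*$ for expectation given the margins. Put $\psi=e^\theta$, $\omega_1=p_{11}p_{22}$, $\omega_2=p_{12}p_{21}$, $m_{jk}=E_*n_{jk}$ and $Y=n_{11}-m_{11}$. Shifting the summation index gives, for any function $F$,
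$$E_*\{n_{11}n_{22}F(Y)\}=\psi E_*\{n_{12}n_{21}F(Y+1)\}. \tag{7}$$

*Bounds on $I$.* Let $U=n_{11}n_{22}-\psi n_{12}n_{21}$. By (7), $E_*U=0$ and $E(UY)=N(N-1)\omega_1$.

The variable $U$ is a sum over unordered pairs of subjects. Its kernel has second moment $2\omega_1^2(\omega_1^{-1}+\omega_2^{-1})$. The projection of the kernel on one subject equals $\pm\omega_1/p_{jk}$ in cell $(j,k)$, and so has second moment $\omega_1^2\delta$. Therefore
$$EU^2=N(N-1)\omega_1^2\{\omega_1^{-1}+\omega_2^{-1}+(N-2)\delta\},$$
and $I=EY^2\ge\{E(UY)\}^2/EU^2=J$.

The statistic $\sum_{jk}(-1)^{j+k}n_{jk}/p_{jk}$ has variance $N\delta$, and it equals $\delta n_{11}$ plus a function of the margins. Thus $I\le N/\delta$.

Let $W$ be the smaller count on either diagonal. The Bernoulli representation gives
$$V\le E_*W,\qquad\text{and hence}\qquad V\le m_0:=\min_{jk}m_{jk}. \tag{8}$$
Since $W$ is at most the product of the two counts, $I\le N(N-1)\omega_j$ for $j=1,2$. Now
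$$\frac1J\le\frac\delta N+\frac1{N(N-1)\omega_1}+\frac1{N(N-1)\omega_2}. \tag{9}$$
The right side is at most $3/I$, and also at most $6/\tau$.

Finally, $\delta=(p_{11}+p_{22})/\omega_1+(p_{12}+p_{21})/\omega_2\ge1/\max(\omega_1,\omega_2)$. Hence $\omega_1^{-1}+\omega_2^{-1}\le(1+e^{|\theta|})\delta$, which gives the third inequality.

*The variance when $J\le1$.* Take $W$ on the diagonal that attains $\tau$. By (8) and Jensen's inequality,
$$EV^2\le EW^2\le\min\{Np_-+(Np_-)^2,\ N(N-1)p_-p_+\}\le\tau+\tau^2\le42J.$$

*The variance when $J>1$.* Let $H(m)=(\sum_{jk}1/m_{jk})^{-1}$, with $H(m)=0$ if $m_0=0$. This is the classical approximation to $V$, and we claim that $|V-H(m)|\le3$. If $m_0<1$, both terms lie in $[0,1]$, so assume $m_0\ge1$.

Put $Q_1=m_{11}m_{22}$, $Q_2=m_{12}m_{21}$ and $\mu_3=E_*Y^3$, so that $|\mu_3|\le V$. Taking $F=1$ and $F(Y)=Y$ in (7) gives
$$Q_1+V=\psi(Q_2+V),\qquad (m_{11}+m_{22})V+\mu_3=\psi\{Q_2+V-(m_{12}+m_{21})V+\mu_3\}.$$
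Dividing the second identity by the first,
$$V\Big\{\frac{m_{11}+m_{22}}{Q_1+V}+\frac{m_{12}+m_{21}}{Q_2+V}\Big\}=1+\mu_3\Big\{\frac1{Q_2+V}-\frac1{Q_1+V}\Big\}.$$
By (8), $V/Q_j\le1/m_0$. It follows that $1-1/m_0\le V/H(m)\le(1+1/m_0)^2$. Since $H(m)\le m_0$, the claim follows.

The function $H$ is increasing and homogeneous of degree one, and $H(Np)=N/\delta$. Therefore
$$E\{H(m)-N/\delta\}^2\le(N/\delta)^2\sum_{jk}E\{m_{jk}/(Np_{jk})-1\}^2\le(N/\delta)^2\sum_{jk}\frac1{Np_{jk}}=\frac N\delta .$$
By (8), every $Np_{jk}\ge I>1$. Hence $N(N-1)\omega_j\ge N/(2\delta)$, and (9) gives $N/\delta\le5J$. We conclude that $\operatorname{Var}(V)\le18+10J\le28J$. □

**Lemma 2.** *For every $N$ and $p$ with log odds ratio $\theta$, there are laws $Q_u$, $|u|\le1/4$, with the following properties. Each $Q_u$ is a mixture of multinomial$(N,\bar p)$ laws in which $\bar p$ has log odds ratio $\theta+u$ and is within a factor 8 of $p$, up to an interchange on one diagonal. Moreover,*
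$$\sum(\sqrt{Q_u}-\sqrt{Q_{-u}})^2\le90u^2J(N,p).$$

**Proof.** Use the diagonal that attains $\tau$. Replace $(p_-,p_+)$ by $(p_-/2,2p_+)$ and renormalize the table. The normalizing constant lies in $[1,2]$, and the odds ratio is unchanged. Write the new diagonal as $(\sigma\pi_0,\sigma(1-\pi_0))$. Then $\pi_0\le1/5$, $\sigma\pi_0\le p_-/2$ and $\sigma\le5p_+/2$.

Define $\pi_u<1/2$ by
$$\pi_u(1-\pi_u)=e^{\pm u}\pi_0(1-\pi_0),$$
with the plus sign for the main diagonal and the minus sign for the other. For $|u|\le1/4$ we have $\pi_u\le1/3$ and $|d\log\pi_u/du|=(1-\pi_u)/(1-2\pi_u)\le2$. In particular, $\sigma\pi_u\le p_-$.

Replacing $\pi_0$ by $\pi_u$ gives a table with log odds ratio $\theta+u$, whose entries are within a factor $4e^{1/2}<8$ of $p$. Let $Q_u$ be the equal mixture of its multinomial law and the law with the two cells of the diagonal interchanged.

Let $D\sim\mathrm{Bin}(N,\sigma)$ be the total count on the diagonal. The joint law of $D$ and the two other counts is free of $u$. Given them, the remaining count is an equal mixture of $\mathrm{Bin}(D,\pi_u)$ and $\mathrm{Bin}(D,1-\pi_u)$.

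For $D\le1$ this mixture is also free of $u$. For $D\ge2$ its Fisher information is at most that of $\mathrm{Bin}(D,\pi_u)$, which is at most $6D\pi_u$. The Fisher information of $Q_u$ is therefore at most
$$6\pi_uE(D1_{D\ge2})\le6\pi_u\min\{N\sigma,N(N-1)\sigma^2\}\le15\tau\le90J.$$
The derivative of $\sqrt{Q_u}$ thus has Euclidean norm at most $(90J)^{1/2}/2$. Integrating over $[-|u|,|u|]$ completes the proof. □

**Lemma 3.** $\rho_*(J_1,\dots,J_n)\le\rho(P)$.

**Proof.** Write $\rho_*$ for the left side. For a positive definite matrix $S$, we have $1/(e_1^\top S^{-1}e_1)=\min_{\xi_1=1}\xi^\top S\xi$. Hence
$$\rho_*^{-2}=\max_k\min_{\xi_1=1}\Big\{|\xi|^2+\sum_ik_iJ_i(x_i^\top\xi)^2\Big\}.$$
The expression is affine in $k$, which ranges over a compact convex set, and it is convex and coercive in $\xi$. By the minimax theorem and rescaling, some $\xi$ with $\xi_1=\rho_*$ satisfies
$$|\xi|^2+\sum_ik_iJ_i(x_i^\top\xi)^2\le1\quad\text{for all feasible }k. \tag{10}$$
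Let $\mathcal W=\{i:|x_i^\top\xi|>\varepsilon_i\}$ and $B=\sum_{\mathcal W}J_i\varepsilon_i^2$. If $B>1$, then $k=1_{\mathcal W}/B$ is feasible and violates (10). So $k=1_{\mathcal W}$ is feasible, and (10) shows that $\xi$ is admissible in (4). □

Below, $Y_i=n_{11i}-A_i'\{g(T_i)\}$. Given all margins, the $Y_i$ are independent sums of centred Bernoulli variables, with variances $V_i$.

**Proof of Theorem 2.1.** Constants depend only on $q$ and $\Gamma$. We may assume that $\Delta$ is below a small constant, and we omit indices with $k_i=0$. Put
$$\lambda=\log(2+1/\Delta),\qquad z_i=M^{-1/2}x_i,\qquad \bar s^2=e_1^\top M^{-1}e_1,\qquad \nu=M^{-1/2}e_1/\bar s,$$
$$H_j=\sum_ik_i^jV_iz_iz_i^\top\ (j=1,2),\qquad w=\sum_ik_iV_ir_iz_i,\qquad B=\sum_ik_iV_ir_i^2.$$
Then $|\nu|=1$, $EH_1=\mathrm{Id}$, $|Ew|\le\Gamma^{1/2}$ and $EB\le\Gamma$. Also $b=\bar s\,\nu^\top Ew$ and $s^2/\bar s^2=\nu^\top(EH_2)\nu\in[1/\Gamma,1]$.

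Every entry of $H_1$, $H_2$, $w$ and $B$ has the form $\sum c_iV_i$ with $c_i^2\le\Delta^2k_i(|z_i|^2+r_i^2)$. By Lemma 1, its variance is at most $42\Delta^2(q+\Gamma)$. Let $\Xi$ be the sum of the norms of the deviations of these four quantities from their means. Then $E\Xi^2\le C\Delta^2$.

Condition on margins for which $\Xi$ is below a small constant. This excludes an event of probability at most $C\Delta^2$, and it gives $\mathrm{Id}/2\preceq H_1\preceq2\,\mathrm{Id}$ and $|w|+B\le C$.

Let $G=\sum k_iY_iz_i$. It is a sum of independent centred vectors of norm at most $\Delta$, with covariance $H_2\preceq H_1$. By Bernstein's inequality, $|G|\le C\lambda^{1/2}$ outside an event of conditional probability at most $C\Delta$.

Write the argument of $\ell_k$ as $\eta+M^{-1/2}\zeta$. The argument of $A_i$ is then $g(T_i)+z_i^\top\zeta-r_i$. If $\Delta(1+|\zeta|)\le1$, then by (6) the gradient in $\zeta$ equals
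$$G+w-H_1\zeta+R(\zeta),\qquad|R(\zeta)|\le\Delta\sum_ik_iV_i(z_i^\top\zeta-r_i)^2\le C\Delta(1+|\zeta|^2).$$
When $|G|\le C\lambda^{1/2}$, the gradient points inward on the sphere $|\zeta|=C'\lambda^{1/2}$, for $C'$ large and $\Delta$ small. The criterion is strictly concave, so it has a unique maximizer $\hat\zeta$, which lies inside this sphere. Setting the gradient to zero gives
$$\frac{\hat g_{\rm CL}(t)-g(t)-b}{\bar s}=\nu^\top\hat\zeta-\nu^\top Ew=\nu^\top H_1^{-1}G+O(\Xi+\Delta\lambda).$$

The leading term is a sum of independent centred variables bounded by $2\Delta$. Its variance is $\nu^\top H_1^{-1}H_2H_1^{-1}\nu=s^2/\bar s^2+O(\Xi)$, which is at least $1/(2\Gamma)$. By the Berry–Esseen theorem, the conditional law of $\{\hat g_{\rm CL}(t)-g(t)-b\}/s$ is within Kolmogorov distance $C(\Xi+\Delta\lambda)$ of $N(0,1)$.

On the same event, (6) gives $A_i''(x_i^\top\hat\eta)=V_i\{1+O(\Delta\lambda^{1/2})\}$ uniformly in $i$. Hence $\hat s/s=1+O(\Xi+\Delta\lambda)$. Since $\sup_z|\Phi\{z(1+u)\}-\Phi(z)|\le C|u|$ for $|u|\le1/2$, the same conditional bound holds with $\hat s$. Taking expectations over the margins proves the theorem. □

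**Proof of Corollary 2.1.** Put $u_i=(T_i-t)/h$ and $k_i=K(u_i)/\max K$. We may use $x_i=(1,u_i)^\top$, since a change of basis that preserves the intercept affects none of the quantities in Theorem 2.1. With the Taylor coefficients as $\eta$, we have $r_i=h^2\{g''(t)u_i^2/2+o(1)\}$ uniformly on the window.

(a) The function $I(N,\cdot)$ is continuous, and $I_+\asymp n$. Chebyshev's inequality gives
$$(I_+h)^{-1}\sum_iK(u_i)^au_i^jI_i\xrightarrow{P}f(t)\int K(u)^au^j\,du,\qquad a=1,2,\quad 0\le j\le3. \tag{11}$$
It follows that
$$b=h^2\{c_2g''(t)/2+o_P(1)\},\qquad I_+hs^2\xrightarrow{P}\gamma_0/f(t),\qquad \Delta=O_P\{(nh)^{-1/2}+h^2\}.$$
Both conditions of Theorem 2.1 hold for a fixed $\Gamma$ with probability tending to one. Apply that theorem conditionally on the design.

(b) In the intervals that meet the window, replace $p(T_i)$ by the value of $p$ at the midpoint. This changes the joint law by $O(n\cdot n^{-4/3})=o(1)$ in squared Hellinger distance, so we may work under the modified law. The merged tables are then independent multinomials.

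By a Chernoff bound, with probability tending to one they all have size at least a constant times $n^{1/3}$. By Lemma 1, the information in each is $1+o(1)$ times its size divided by $\delta\{p(t)\}$. Since $n^{-2/3}=o(h)$ and $K$ is continuous, (11) holds for the merged tables with $N_+/\delta\{p(t)\}$ in place of $I_+$. Conclude as in (a). □

**Proof of Theorem 2.2.** Write $\rho=\rho(P)$ and $\|\xi\|_S^2=\xi^\top S\xi$.

*(a)* Constants depend only on $\beta$, $d$ and $L$, and we may assume $y\ge1$. Let $\eta$ be as in the definition of $\mathcal G(L)$.

*The preliminary estimate.* By (6), the left side of the equation in Step 1 is at most $\sum(Y_i-V_i/2)$ at $\theta=g(t)+\Lambda+1$. It is at least $\sum(Y_i+V_i/2)$ at $\theta=g(t)-\Lambda-1$. By Lemma 1, these sums have means $\mp\sum I_i/2$ and variances at most $C\sum J_i$.

Hence $|\tilde\theta-g(t)|\le\Lambda+2$ outside an event of probability at most $\min(1,C/\sum J_i)$. This is at most $C\rho^2$, because $\xi=\min\{1,(\sum J_i)^{-1/2}\}e_1$ is admissible in (4).

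There are at most $2\Lambda+5$ integers $j$ with $|j-g(t)|\le\Lambda+2$. By a union bound, it suffices to treat Steps 2 and 3 with $\tilde\theta$ replaced by one such $j$. Then $v$ and $k$ are functions of the margins, and $\eta$ lies in the ball of Step 3. All arguments of $A_i''$ that occur below are within a constant of $g(T_i)$. By (6), all these values of $A_i''$, including $v_i$, are within a constant factor $C_1\ge1$ of $V_i$.

*The error given the margins.* Put $S=\mathrm{Id}+\sum k_iv_ix_ix_i^\top$, $G=\sum k_iY_ix_i$ and $\xi=\hat\eta-\eta$, where $\hat\eta$ is the maximizer in Step 3. Optimality over a convex set gives $\xi^\top\nabla\ell_k(\hat\eta)\ge0$. By the mean value theorem,
$$C^{-1}\sum_ik_iv_i(x_i^\top\xi)^2\le\xi^\top G+C\sum_ik_iv_i\varepsilon_i|x_i^\top\xi|.$$
Using $|\xi|\le C$ and $\sum k_iv_i\varepsilon_i^2\le1$, we obtain
$$\|\xi\|_S^2\le C+C\|\xi\|_S(1+\|G\|_{S^{-1}}).$$
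Therefore
$$|\xi_1|\le\|e_1\|_{S^{-1}}\|\xi\|_S\le C\rho_*(v)(1+\|G\|_{S^{-1}}). \tag{12}$$
Given the margins, $\|G\|^2_{S^{-1}}$ has mean at most $C_1q$. So it is at most $y$ outside an event of probability at most $C/y$.

*Comparison of $\rho_*(v)$ with $\rho$.* Let $k^\circ$ attain (3) for $(J_1,\dots,J_n)$, and put
$$S^\circ=y\,\mathrm{Id}+\sum_ik_i^\circ I_ix_ix_i^\top,\qquad z_i=(S^\circ)^{-1/2}x_i.$$
Then $|z_i|^2\le q/y$ and $\sum k_i^\circ I_i|z_i|^2\le q$. By Lemma 1, the matrix $\sum k_i^\circ(V_i-I_i)z_iz_i^\top$ has expected squared Frobenius norm at most $42q^2/y$. Also $E\sum k_i^\circ V_i\varepsilon_i^2\le3$. Hence, outside an event of probability at most $C/y$,
$$y\,\mathrm{Id}+\sum_ik_i^\circ V_ix_ix_i^\top\succeq\frac12S^\circ\succeq\frac12\Big(\mathrm{Id}+\sum_ik_i^\circ J_ix_ix_i^\top\Big),\qquad\sum_ik_i^\circ V_i\varepsilon_i^2\le y.$$
The weights $k^\circ/(C_1y)$ are then feasible in (3) for $v$. They give
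$$\rho_*(v)^2\le2C_1^2y\,\rho_*(J_1,\dots,J_n)^2\le2C_1^2y\rho^2,$$
by Lemma 3. With (12), we obtain $|\xi_1|\le Cy\rho$ outside an event of probability at most $C/y$. Rescaling $y$ proves (a).

*(b)* Let $\xi$ attain (4), and define
$$\varphi(y)=\operatorname{sign}\{x(y-t)^\top\xi\}\,\big(|x(y-t)^\top\xi|-|y-t|^\beta\big)_+ .$$
Then $\varphi(t)=\rho$, $|\varphi|\le\sqrt q$, $\varphi\in\mathcal G(1)$ and $\sum J_i\varphi(T_i)^2\le1$. In particular, $g\pm c\varphi\in\mathcal G(L)$ and $|c\varphi(T_i)|\le1/4$.

Let $Q_\pm$ be the product over $i$ of the laws in Lemma 2 with $u=\pm c\varphi(T_i)$. Each is a mixture of members of $\mathcal N(P)$ whose log odds-ratio function is $g\pm c\varphi$. Squared Hellinger distance is subadditive over products, so the total variation distance between $Q_+$ and $Q_-$ is at most $(90c^2)^{1/2}<1/2$.

The events $\{|\check g-g(t)\mp c\rho|<c\rho\}$ are disjoint. Hence one of them fails with probability at least $1/4$ under the corresponding mixture, and therefore under one of its components. This proves (b).

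For Remark 3, apply the construction of Lemma 2 to the diagonal containing the smallest cell, without mixing. Its Fisher information is at most $6N\min_{jk}p_{jk}\le24N/\delta$. By Lemma 1 this is at most $24(1+2\Gamma)J$, and the same argument applies. □

## References

Bach, F., 2010. Self-concordant analysis for logistic regression. Electron. J. Stat. 4, 384–414.

Breslow, N., 1976. Regression analysis of the log odds ratio: a method for retrospective studies. Biometrics 32, 409–416.

Breslow, N., 1981. Odds ratio estimators when the data are sparse. Biometrika 68, 73–84.

Chen, Z., Shi, N.-Z., Gao, W., 2011. Nonparametric estimation of the log odds ratio for sparse data by kernel smoothing. Statist. Probab. Lett. 81, 1802–1807.

Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, III. Ann. Statist. 19, 668–701.

Fan, J., Heckman, N.E., Wand, M.P., 1995. Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. J. Amer. Statist. Assoc. 90, 141–150.

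Ge, J., Díaz, I., 2026. Orthogonal machine learning for conditional odds and risk ratios. arXiv:2604.10412.

Geenens, G., Simar, L., 2010. Nonparametric tests for conditional independence in two-way contingency tables. J. Multivariate Anal. 101, 765–788.

He, E., Yan, Z., 2027. How much is lost by conditioning on the number of events? arXiv:2612.40759.

Hui, F.K.C., Geenens, G., 2012. A nonparametric measure of local association for two-way contingency tables. arXiv:1211.3460.

Kou, S.G., Ying, Z., 1996. Asymptotics for a 2×2 table with fixed margins. Statist. Sinica 6, 809–829.

Lindsay, B.G., 1983. Efficiency of the conditional score in a mixture setting. Ann. Statist. 11, 486–497.

Robins, J., Breslow, N., Greenland, S., 1986. Estimators of the Mantel–Haenszel variance consistent in both sparse data and large-strata limiting models. Biometrics 42, 311–323.

Sacks, J., Ylvisaker, D., 1978. Linear estimation for approximately linear models. Ann. Statist. 6, 1122–1137.

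Schervish, M.J., Kadane, J.B., Seidenfeld, T., Stern, R.B., 2025. Information lost by conditioning on the random margins in a two-by-two table. Biometrika 112, asaf064.

Tibshirani, R., Hastie, T., 1987. Local likelihood estimation. J. Amer. Statist. Assoc. 82, 559–567.

Vatutin, V.A., Mikhailov, V.G., 1982. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. Theory Probab. Appl. 27, 734–743.
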